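# Minimax Optimal Mirror Descent for Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizan and Hassibi proved that stochastic mirror descent (SMD) solves an $H^\infty$-type minimax problem, with value $1$, when the step size is small enough for a convexity condition to hold. We study the same problem with no restriction on the step size. For linear models with any convex loss and any potential, we determine the exact minimax value at every step size and horizon. The value holds for each initialization when the potential is Euclidean, and for the worst initialization in general. It is attained by a *semi-implicit* mirror descent, whose explicit gradient has weight equal to the reciprocal of the value. For general nonlinear models and nonconvex losses, we find the exact range of step sizes in which the value is $1$, and show that on unconstrained domains SMD is the only estimator attaining it at all horizons. This range is nonempty for Lipschitz nonlinear models with square loss, where the earlier condition fails at every step size. For Lipschitz models with the Euclidean potential and the usual regression losses, we also obtain the exact value beyond this range.

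## 1 Introduction

Stochastic gradient descent (SGD) and its mirror variants are routinely run on data for which no statistical model is available. One explanation of their reliability comes from robust estimation. For linear models with square loss and a small step size, SGD minimizes the worst-case ratio of prediction-error energy to disturbance energy (Hassibi et al., 1994; 1996). Related energy bounds were developed for other adaptive filters by Sayed and Rupp (1996), and for the $p$-norm algorithms by Kivinen et al. (2006). For nonlinear models with squared prediction error, backpropagation is locally optimal, and globally optimal estimators of infinite dimension have been derived (Hassibi and Kailath, 1995).

The most general result of this kind that we know is Theorem 6 of Azizan and Hassibi (2019a). It measures errors by Bregman divergences. It states that SMD with potential $\psi$ and step size $\eta$ is minimax optimal, with value $1$, if $\psi-\eta L_i$ is convex for every sample loss $L_i$. This hypothesis is relative smoothness (Bauschke et al., 2017). The identity behind the theorem has since been applied to risk-sensitive estimation (Azizan and Hassibi, 2019b), and this line of work has been extended to convergence and implicit bias for nonlinear, matrix and preconditioned problems (Azizan et al., 2019; Akhtiamov et al., 2026; Ghane et al., 2026). To our knowledge, it has remained unknown whether the convexity hypothesis is necessary, and what the value and the optimal algorithm are when it fails.

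### 1.1 Our Contribution

Our main result, Theorem 2, contains the theorem of Azizan and Hassibi and extends it in three ways.

1. **Every step size.** For convex sample losses we give the exact minimax value $\Gamma$ and an algorithm attaining it. The algorithm averages the gradients at the old and new iterates, with weights $1/\Gamma$ and $1-1/\Gamma$.
2. **A necessary and sufficient condition.** For any model and loss, the value is $1$ exactly when $\eta$ is at most an explicit threshold $\eta_*$. On unconstrained domains, SMD is then the only estimator that is optimal at all horizons.
3. **Nonlinear models above the threshold.** We find the best constant in a stronger form of the minimax inequality, for every model and loss. For the Euclidean potential and the usual losses, it is also the value of the original problem (Corollary 4).

Several ingredients are borrowed. The telescoping argument and the lower bound of $1$ come from Azizan and Hassibi (2019a). Averaging explicit and implicit steps is the classical $\theta$-method for differential equations, and implicit updates are well studied in learning (Kivinen and Warmuth, 1997; Asi and Duchi, 2019; Chen and Orabona, 2023). The condition defining $\eta_*$ is related to Polyak step sizes (Polyak, 1969; D'Orazio et al., 2021) and self-bounding losses (Srebro et al., 2010). Proposition 7 applies the Burkholder method (Foster et al., 2018; see also Srebro et al., 2011). Our contribution is the exact optimality of the averaged update, together with the converse results.

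Section 3 illustrates the idea in the quadratic case, Section 4 states the general result, and Section 5 treats a prescribed initialization. Proofs are in the appendix.

## 2 Preliminaries

Inputs $x_i$ belong to a nonempty set $\mathcal X$, and parameters to an open convex set $\Omega\subseteq\mathbb R^m$. Labels are $y_i=f(x_i,w)+v_i$, where $f(x,\cdot)$ is differentiable and the noise $v_i$ is arbitrary. The loss $l:\mathbb R\to[0,\infty)$ is differentiable, with $l(0)=l'(0)=0$.

Let $\mathcal L$ be the set of *sample losses* $L(w)=l(y-f(x,w))$, for $x\in\mathcal X$ and $y\in\mathbb R$. We write $L_i$ for the loss of the $i$-th sample and $e_i=y_i-f(x_i,w_{i-1})$ for its residual. For a differentiable function $h$, not necessarily convex, define
$$h^u(w)=h(u)+\nabla h(u)^T(w-u),\qquad D_h(w,u)=h(w)-h^u(w).$$

The potential $\psi$ is a Legendre function with $\operatorname{int}\operatorname{dom}\psi=\Omega$ and $\nabla\psi(\Omega)=\mathbb R^m$. This is the standard condition under which the SMD update
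$$\nabla\psi(w_i)=\nabla\psi(w_{i-1})-\eta\nabla L_i(w_{i-1})$$
is always defined. It covers positive definite quadratics, squared $q$-norms with $1<q<\infty$, and the negative entropy. The conjugate $\psi^*$ is finite and continuously differentiable, and $\nabla\psi^*=(\nabla\psi)^{-1}$ (Rockafellar, 1970, Theorem 26.5).

An *estimator* $A$ computes $w_i\in\Omega$ from $w_0$ and the first $i$ samples. Its error and the disturbance are measured by
$$N_T=D_\psi(w,w_T)+\eta\sum_{i=1}^TD_{L_i}(w,w_{i-1}),\qquad Z_T=D_\psi(w,w_0)+\eta\sum_{i=1}^Tl(v_i). \tag{1}$$
Note that $l(v_i)=L_i(w)$. The *gain* $G_T(A,w_0)$ is the worst-case ratio $N_T/Z_T$. Precisely, it is the infimum of those $\gamma>0$ for which $N_T\le\gamma Z_T$ for all $w\in\Omega$ and all data, with $\inf\emptyset=\infty$. The minimax values are
$$V_T(w_0)=\inf_AG_T(A,w_0),\qquad V=\inf_A\,\sup_{T,w_0}G_T(A,w_0).$$

In this notation, the theorem of Azizan and Hassibi assumes that
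$$\psi-\eta L\ \text{ is convex for every }L\in\mathcal L. \tag{2}$$
It concludes that $G_T(\mathrm{SMD},w_0)=V_T(w_0)=1$ for all $T$ and $w_0$, so that $V=1$.

**Remark.** Condition (2) is needed for every label, because the gain is a maximum over the noise. For the square loss this excludes all nonlinear models. Indeed, (2) says that $\psi-\frac\eta2f(x,\cdot)^2+\eta yf(x,\cdot)$ is convex for all $y$. Dividing by $|y|$ and letting $y\to\pm\infty$ shows that both $f(x,\cdot)$ and $-f(x,\cdot)$ are convex. Hence $f(x,\cdot)$ is affine.

## 3 Warm-up: Large Steps for the Square Loss of Linear Models

Let $\psi(w)=\frac12\|w\|^2$, $f(x,w)=x^Tw$ and $l(e)=\frac12e^2$. Put $\kappa_i=\eta\|x_i\|^2$ and $\kappa=\eta\sup_{x\in\mathcal X}\|x\|^2$, and suppose $0<\kappa<\infty$. Condition (2) reads $\kappa\le1$. This case is covered by classical $H^\infty$ filtering (Hassibi et al., 1999), and we use it only to motivate the algorithm.

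### 3.1 A Family of Conservation Laws

For $a\in[0,1]$, average the residuals before and after the update:
$$w_i=w_{i-1}+\eta\big(ae_i+(1-a)(y_i-x_i^Tw_i)\big)x_i=w_{i-1}+\frac{\eta e_ix_i}{1+(1-a)\kappa_i}.$$
Completing the square gives
$$\begin{aligned}\|w-w_{i-1}\|^2+\eta v_i^2={}&\|w-w_i\|^2+a\eta\big(x_i^T(w-w_{i-1})\big)^2\\&+(1-a)\eta\big(x_i^T(w-w_i)\big)^2+\eta\,\frac{1-a\kappa_i}{1+(1-a)\kappa_i}\,e_i^2 .\end{aligned}\tag{3}$$
For $a=1$ this is the known identity for SGD, whose last term is negative when $\kappa_i>1$ and $e_i\ne0$. Decreasing $a$ restores the sign of that term, at the price of a smaller weight on the prediction error.

### 3.2 Minimax Optimality

Take $a=\min\{1,1/\kappa\}$. Summing (3) and dropping the nonnegative terms on its second line shows that the gain is at most $\max\{1,\kappa\}$. Conversely, noiseless data from $w=w_0+x_1$ force a ratio of at least $\kappa_1$, and no estimator has gain below $1$. So the value is $\max\{1,\kappa\}$.

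Thus the largest $a$ that keeps the last term of (3) nonnegative gives an optimal algorithm. We now show that this principle does not depend on the quadratic structure.

## 4 Main Result: Minimax Optimality for Every Step Size

Let $\underline L$ be the *convex envelope* of $L$, that is, the supremum of all affine functions lying below $L$ on $\Omega$. On $\Omega$ we have $0\le\underline L\le L$, with $\underline L=L$ if $L$ is convex. For $a\in[0,1]$, define *semi-implicit mirror descent* by
$$w_i=\arg\min_wQ_i(w),\qquad Q_i(w)=D_\psi(w,w_{i-1})+a\eta L_i^{w_{i-1}}(w)+(1-a)\eta\,\underline L_i(w). \tag{4}$$
For $a=1$ the last term is absent, and this is SMD. For convex $L_i$, the update is
$$\nabla\psi(w_i)=\nabla\psi(w_{i-1})-\eta\big(a\nabla L_i(w_{i-1})+(1-a)\nabla L_i(w_i)\big). \tag{5}$$
For a linear model both gradients are multiples of $x_i$, so (5) is an equation in one scalar unknown.

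**Lemma 1.** *For any model, loss, $\eta>0$ and $a\in[0,1]$, the update (4) defines a unique $w_i\in\Omega$. There is a function $R_i\ge0$ such that, for all $w\in\Omega$,*
$$\boxed{D_\psi(w,w_{i-1})+\eta L_i(w)=D_\psi(w,w_i)+a\eta D_{L_i}(w,w_{i-1})+(1-a)\eta R_i(w)+Q_i(w_i).}\tag{6}$$
*If $L_i$ is convex, then $R_i(w)=D_{L_i}(w,w_i)$. If $a=1$, then $Q_i(w_i)=\eta L_i(w_{i-1})-D_\psi(w_{i-1},w_i)$.*

The case $a=1$ is the identity of Azizan and Hassibi.

Three constants, each defined by a single sample, govern the minimax problem. The first is
$$\Gamma=\max\Big\{1,\ \sup_{L\in\mathcal L,\ w\ne u}\frac{\eta D_L(w,u)}{D_\psi(w,u)+\eta L(w)}\Big\}. \tag{7}$$
The second, $\bar\Gamma$, is the least $\gamma\ge1$ such that
$$\gamma D_\psi(w,u)+\eta L^u(w)+(\gamma-1)\eta\,\underline L(w)\ge0\qquad\text{for all }L\in\mathcal L,\ w,u\in\Omega, \tag{8}$$
with $\bar\Gamma=\infty$ if there is none. Replacing $\underline L$ by $L$ in (8) gives the definition of $\Gamma$. Hence $\bar\Gamma=\Gamma$ when the sample losses are convex.

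The third, $\eta_*$, is the supremum of those $\mu\ge0$ for which
$$D_\psi(w,u)+\mu L^u(w)\ge0\qquad\text{for all }L\in\mathcal L,\ w,u\in\Omega. \tag{9}$$
These $\mu$ form a closed interval containing $0$. By the last statement of Lemma 1, (9) is equivalent to
$$D_\psi(u,u^+)\le\mu L(u)\qquad\text{for all }L\in\mathcal L,\ u\in\Omega, \tag{10}$$
where $u^+$ is the result of an SMD step of size $\mu$ from $u$. Unlike (2), this condition does not involve the curvature of $L$.

At $\gamma=1$, inequality (8) is (9) with $\mu=\eta$. If $0<\eta_*<\eta$, multiplying (9) at $\mu=\eta_*$ by $\gamma=\eta/\eta_*$ gives (8). Therefore
$$\Gamma\le\bar\Gamma\le\max\{1,\eta/\eta_*\},\qquad\quad \Gamma=1\iff\bar\Gamma=1\iff\eta\le\eta_* . \tag{11}$$

**Theorem 2.** *Consider any model, loss and potential as in Section 2, and any $\eta>0$.*

*(i) (Exact value.) Suppose the sample losses are convex, as for a linear model with convex $l$. Then, for every $T\ge1$,*
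$$V=\sup_{w_0}V_T(w_0)=\Gamma .$$
*If $\Gamma<\infty$, this value is attained by the update (5) with $a=1/\Gamma$.*

*(ii) (General models.) Without any convexity, $\bar\Gamma$ is the least $\gamma\ge1$ for which some estimator satisfies*
$$\gamma D_\psi(w,w_T)+\eta\sum_{i=1}^TD_{L_i}(w,w_{i-1})\le\gamma Z_T \tag{12}$$
*for all $T$, $w_0$, $w$ and data. If $\bar\Gamma<\infty$, the update (4) with $a=1/\bar\Gamma$ does so. Moreover, $\Gamma\le V\le\bar\Gamma$.*

*(iii) (Exact threshold.) If $\eta\le\eta_*$, then $G_T(\mathrm{SMD},w_0)=V_T(w_0)=1$ for all $T$ and $w_0$. If $\eta>\eta_*$, then $V>1$, and there is an initialization from which every estimator has gain greater than $1$ at every horizon.*

*(iv) (Uniqueness.) If $\Omega=\mathbb R^m$ and $G_T(A,w_0)=1$ for all $T$, then $A$ produces the SMD iterates from $w_0$ on all data.*

Condition (2) implies $\eta D_L\le D_\psi$, and hence $\Gamma=1$. So part (iii) contains the theorem of Azizan and Hassibi.

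**Remark.** In the convex case the algorithm need not know $\Gamma$. At step $i$, use the largest $a_i\in[0,1]$ for which $\min Q_i\ge0$. By (8), $a_i\ge1/\Gamma$. Summing (6) gives $D_\psi(w,w_T)+\eta\sum_ia_iD_{L_i}(w,w_{i-1})\le Z_T$. Since $D_{L_i}\ge0$, the gain is at most $\Gamma$.

For the Euclidean potential and a linear model, the supremum over $w_0$ can be removed.

**Corollary 3.** *Let $\psi=\frac12\|\cdot\|^2$ and $f(x,w)=x^Tw$. Let $l$ be convex, and let $\kappa=\eta\sup_{x\in\mathcal X}\|x\|^2\in(0,\infty)$. For every $w_0$ and every $T\ge1$,*
$$V_T(w_0)=\Gamma=\max\Big\{1,\ \sup_{v\ne e}\frac{l(v)-l(e)-l'(e)(v-e)}{l(v)+(v-e)^2/(2\kappa)}\Big\}.$$

The next corollary covers nonlinear models, including those that (2) excludes.

**Corollary 4.** *Let $\psi$ be $\alpha$-strongly convex with respect to a norm whose dual is $\|\cdot\|_*$. Let $K=\sup_{x,w}\|\nabla_wf(x,w)\|_*$, and let $\beta$ be the least constant with $l'(e)^2\le2\beta\,l(e)$ for all $e$. Suppose $\beta,K\in(0,\infty)$.*

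*(a) We have $\eta_*\ge\alpha/(\beta K^2)$. For $\psi=\frac12\|\cdot\|^2$ and the Euclidean norm, $\eta_*=1/(\beta K^2)$.*

*(b) In the Euclidean case, if also $l''(0)=\beta$, then for every $\eta>0$,*
$$V=\max\{1,\eta\beta K^2\}.$$
*This value is attained by SGD with step size $\min\{\eta,\eta_*\}$.*

The hypothesis on $l$ in (b) holds whenever $l'$ is Lipschitz with constant $l''(0)$. This includes the square, Huber and log-cosh losses, and the nonconvex Cauchy and Tukey losses. The constant $K$ is finite, for example, for a one-hidden-layer $\tanh$ network with fixed output weights and bounded inputs.

**Example.** Even for linear models, (2) can miss the threshold by an arbitrarily large factor, and the value can be far below $\eta/\eta_*$. In Corollary 3, take $m=1$, $\mathcal X=\{1\}$, constants $c,\delta>0$, and
$$l(e)=\tfrac12e^2+c\,h(e),\qquad h(e)=\int_0^{|e|}\min\{1,(s-1)_+/\delta\}\,ds .$$
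Condition (2) requires $\eta\le\delta/(\delta+c)$, which tends to $0$ with $\delta$. In contrast, $|l'(e)|\le(1+c)|e|$ gives $\eta_*\ge(1+c)^{-2}$. Evaluating $l'^2/(2l)$ at $1+\delta$ shows that $\eta_*\to(1+c)^{-2}$ as $\delta\to0$.

Now take $\eta=1$ and put $d=|v-e|$. We have $D_h(v,e)\le2d$, and $D_h(v,e)=0$ unless $|v|+d>1$. Hence
$$D_l(v,e)\le\tfrac12d^2+2cd(|v|+d)\le(1+6c)\,\tfrac12(v^2+d^2).$$
The value is therefore at most $1+6c$, whereas $\eta/\eta_*\to(1+c)^2$.

## 5 Optimality from a Prescribed Initialization

The converse statements in Theorem 2(i)–(iii) choose the initialization. In this section $w_0$ is arbitrary and fixed, and $\theta_0=\nabla\psi(w_0)$. We assume throughout that:

- $\Omega=\mathbb R^m$;
- $l$ and $f(x,\cdot)$ are continuously differentiable, and $l(e)>0$ for $e\ne0$;
- the vectors $\{\nabla_wf(x,u):x\in\mathcal X\}$ span $\mathbb R^m$ at every $u$.

### 5.1 Nonlinear Models

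For estimators that do not know the horizon, the threshold is the same from every starting point.

**Proposition 5.** *Some estimator satisfies $G_T(A,w_0)=1$ for all $T$ if and only if $\eta\le\eta_*$.*

The reason is that many small residuals can steer SMD near any point while the total slack in (6) stays arbitrarily small.

### 5.2 Linear Models

Now let $f(x,w)=x^Tw$, and let $l$ be convex. For $0\le s<t$, define $N_{s,t}$ and $Z_{s,t}$ as in (1), with $w_s,w_t$ in place of $w_0,w_T$ and with sums over $s<i\le t$. An algorithm whose only state is its iterate, such as (5), satisfies its guarantee on every such window. If this is required of all estimators, the value no longer depends on $w_0$.

**Proposition 6.** *The least $\gamma$ for which some estimator started at $w_0$ satisfies $N_{s,t}\le\gamma Z_{s,t}$, for all $s<t$, all $w$ and all data, is $\Gamma$.*

It remains to consider estimators that know the horizon and are judged only on the whole run. We determine exactly when they can achieve gain $1$.

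**Proposition 7.** *The following are equivalent.*

*(a) For each $T$ there is an estimator $A_T$ with $G_T(A_T,w_0)=1$.*

*(b) There is a differentiable convex function $\Phi\ge\psi^*$ on $\mathbb R^m$ with $\Phi(\theta_0)=\psi^*(\theta_0)$ and*
$$D_\Phi(\theta+\eta l'(e)x,\ \theta)\le\eta\,l(e)\qquad\text{for all }\theta\in\mathbb R^m,\ x\in\mathcal X,\ e\in\mathbb R. \tag{13}$$

*In that case, an optimal estimator sets $\theta_i=\theta_{i-1}+\eta l'(e_i)x_i$, uses $w_i=\nabla\Phi(\theta_i)$ for $i<T$, and outputs $w_T=\nabla\psi^*(\theta_T)$.*

So whenever gain $1$ is achievable at each horizon, a mirror descent achieves it, though possibly with a different mirror map.

**Example.** Take $m=1$, $\mathcal X=\{1\}$, the square loss, $w_0=0$, and $\psi(w)=(w-1)^4+4w-1$. Since $\psi''(1)=0$, formula (7) gives $\Gamma=\infty$ for every $\eta$, so $\eta_*=0$. By Proposition 5, SMD has gain greater than $1$ at some horizon, whatever its step size. However, $\psi(w)=w^2((w-2)^2+2)\ge2w^2$, so $\Phi(\theta)=\theta^2/8$ satisfies (b) for $\eta\le4$. For these $\eta$, we have $V_T(0)=1$ for all $T$. Hence the supremum over $w_0$ in Theorem 2(i) cannot be removed for general potentials.

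## 6 Concluding Remarks

SMD is one end of a one-parameter family of minimax optimal algorithms. Up to the step size $\eta_*$, the optimal update is fully explicit. Beyond it, for convex sample losses, an optimal update moves a fraction $1-1/\Gamma$ of the gradient to the new iterate.

Two questions remain open. For nonconvex sample losses above the threshold, we know the best constant in (12), but outside Corollary 4 we have only shown that $V\in[\Gamma,\bar\Gamma]$. For a nonquadratic potential with a prescribed initialization and horizon, we have no general formula for $V_T(w_0)$.

# Supplementary Material

Estimators are deterministic and causal. A data sequence can therefore be built step by step, choosing $(x_i,y_i)$, or equivalently $(x_i,e_i)$, after $w_{i-1}$ is known.

## A Proof of Lemma 1

The function $\underline L_i$ is closed, convex and nonnegative on $\mathbb R^m$, and finite on $\Omega$. Since $\psi^*$ is finite everywhere, $\psi$ plus any affine function is coercive. So $Q_i$ is closed, convex and coercive, and it has a minimizer $w_i$.

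All terms of $Q_i$ are finite on the open set $\Omega$, so their subdifferentials add (Rockafellar, 1970, Theorem 23.8). In particular $\partial\psi(w_i)\neq\emptyset$. A Legendre function has no subgradients outside the interior of its domain (ibid., Theorem 26.1), so $w_i\in\Omega$. Strict convexity gives uniqueness. The optimality condition is
$$\nabla\psi(w_i)-\nabla\psi(w_{i-1})=-a\eta\nabla L_i(w_{i-1})-(1-a)\eta g_i$$
for some $g_i\in\partial\underline L_i(w_i)$. Substitute it into the three-point identity
$$D_\psi(w,w_{i-1})=D_\psi(w,w_i)+D_\psi(w_i,w_{i-1})+\big(\nabla\psi(w_i)-\nabla\psi(w_{i-1})\big)^T(w-w_i).$$
After rearranging, we obtain
$$D_\psi(w,w_{i-1})+a\eta L_i^{w_{i-1}}(w)+(1-a)\eta\big[\underline L_i(w_i)+g_i^T(w-w_i)\big]=D_\psi(w,w_i)+Q_i(w_i).$$
Define $R_i(w)=L_i(w)-\underline L_i(w_i)-g_i^T(w-w_i)$. It is nonnegative because $L_i\ge\underline L_i$ and $g_i$ is a subgradient. Adding $a\eta D_{L_i}(w,w_{i-1})+(1-a)\eta R_i(w)$ to both sides gives (6).

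If $L_i$ is convex, then $g_i=\nabla L_i(w_i)$, so $R_i(w)=D_{L_i}(w,w_i)$. If $a=1$, setting $w=w_{i-1}$ in (6) gives the formula for $Q_i(w_i)$. ∎

## B Proof of Theorem 2

For any estimator, (1) gives
$$Z_T-N_T=D_\psi(w,w_0)-D_\psi(w,w_T)+\eta\sum_{i=1}^TL_i^{w_{i-1}}(w). \tag{14}$$

**1. Upper bound.** Let $\bar\Gamma<\infty$ and $a=1/\bar\Gamma$. Then $\bar\Gamma Q_i(w)$ is the left side of (8) with $\gamma=\bar\Gamma$, $L=L_i$ and $u=w_{i-1}$. Hence $Q_i(w_i)\ge0$. Sum (6) over $i$, drop the terms $R_i$ and $Q_i(w_i)$, and multiply by $\bar\Gamma$. The result is (12) with $\gamma=\bar\Gamma$. Since $\bar\Gamma\ge1$ and $D_\psi\ge0$, it implies $N_T\le\bar\Gamma Z_T$. Thus $V\le\bar\Gamma$.

**2. The constant in (12) is best possible.** Suppose an estimator satisfies (12) with a finite $\gamma\ge1$. Take $T=1$, $w_0=u$ and $L_1=L$. For all $w\in\Omega$,
$$\gamma\big[D_\psi(w,u)-D_\psi(w,w_1)\big]+\eta L^u(w)+(\gamma-1)\eta L(w)\ge0 .$$
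The point $w_1$ does not depend on $w$, so the first two terms are affine in $w$. If $\gamma>1$, the inequality says that $L$ lies above a certain affine function, and then so does $\underline L$. We may therefore replace $L$ by $\underline L$ in the last term. For $\gamma=1$ that term vanishes. Dropping $-\gamma D_\psi(w,w_1)\le0$ gives (8), so $\gamma\ge\bar\Gamma$.

**3. Every gain is at least 1.** Following Azizan and Hassibi, choose $e_i=0$ for all $i$. Then every $L_i^{w_{i-1}}$ vanishes identically. If $w_T\ne w_0$, then (14) at $w=w_0$ gives $N_T>Z_T\ge0$. If $w_T=w_0$, any $w\ne w_0$ gives $N_T=Z_T>0$.

**4. Lower bound $\Gamma$.** By step 3 we may assume $\Gamma>1$. Let $1\le\gamma<\Gamma$, and choose $L,w,u$ with
$$\eta D_L(w,u)>\gamma\big(D_\psi(w,u)+\eta L(w)\big). \tag{15}$$
Take $w_0=u$ and $L_1=L$. Every estimator then has $N_1\ge\eta D_L(w,u)>\gamma Z_1$. Hence $V\ge\Gamma$, which completes (ii).

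If the sample losses are convex, continue with the noiseless labels $y_i=f(x_i,w)$ for $2\le i\le T$. Then $Z_T=Z_1$, and every term of $N_T$ is nonnegative. So $N_T\ge\eta D_L(w,u)>\gamma Z_T$, and $V_T(u)\ge\gamma$. Therefore
$$\Gamma\le\sup_{w_0}V_T(w_0)\le V\le\bar\Gamma=\Gamma .$$
Together with step 1, this proves (i).

**5. The threshold.** If $\eta\le\eta_*$, then $\bar\Gamma=1$ by (11), and the algorithm of step 1 is SMD. Steps 1 and 3 give the first statement of (iii).

If $\eta>\eta_*$, then $V\ge\Gamma>1$. There are also $L,w,u$ with $D_\psi(w,u)+\eta L^u(w)<0$. Take $w_0=u$, $L_1=L$, and $e_i=0$ for $i\ge2$. By (14), $Z_T-N_T<0$ for every estimator and every $T$. This proves (iii).

**6. Uniqueness.** For any estimator, put
$$\theta_t=\nabla\psi(w_0)-\eta\sum_{i\le t}\nabla L_i(w_{i-1}),\qquad H_t=\eta\sum_{i\le t}\big[L_i(w_{i-1})-\nabla L_i(w_{i-1})^Tw_{i-1}\big].$$
Since $D_\psi(w,u)=\psi(w)+\psi^*(\nabla\psi(u))-\nabla\psi(u)^Tw$, equation (14) becomes
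$$Z_T-N_T=\big(\nabla\psi(w_T)-\theta_T\big)^Tw+\psi^*(\theta_0)+H_T-\psi^*(\nabla\psi(w_T)).$$
For fixed data this is affine in $w$. An affine function is nonnegative on $\mathbb R^m$ exactly when it is a nonnegative constant. So, when $\Omega=\mathbb R^m$, we have $G_T(A,w_0)=1$ if and only if, on all data,
$$\nabla\psi(w_T)=\theta_T\qquad\text{and}\qquad\psi^*(\theta_T)\le\psi^*(\theta_0)+H_T. \tag{16}$$
The first equation, required for every $T$, is the SMD recursion. This proves (iv). ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 3

Let $L$ be the loss of $(x,y)$, and put $e=y-x^Tu$ and $v=y-x^Tw$. Then $D_L(w,u)=D_l(v,e)\ge0$, which vanishes if $x=0$. For $x\ne0$,
$$D_\psi(w,u)\ge\frac{(v-e)^2}{2\|x\|^2},$$
with equality when $w-u$ is parallel to $x$. For any fixed $u$ and $x\ne0$, every pair $(v,e)$ arises from such a $w$ and a suitable $y$.

So the supremum in (7), taken with $u$ fixed, equals the supremum in the corollary, whatever $u$ is. Step 4 of Appendix B therefore applies with $u=w_0$, and step 1 gives the matching upper bound. ∎

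### C.2 Proof of Corollary 4

(a) Put $e=y-f(x,u)$ and $r=\|w-u\|$. Then
$$D_\psi(w,u)+\mu L^u(w)\ge\frac\alpha2r^2+\mu l(e)-\mu K|l'(e)|r\ge\mu\, l(e)\Big(1-\frac{\mu\beta K^2}{\alpha}\Big).$$
Hence (9) holds for $\mu\le\alpha/(\beta K^2)$. In the Euclidean case, (10) with $\mu>0$ reads $\mu\,l'(e)^2\|\nabla_wf(x,u)\|^2\le2l(e)$. Since $e$ can be chosen independently of $(x,u)$, this is equivalent to $\mu\beta K^2\le1$.

(b) Fix $x,u$ with $g=\nabla_wf(x,u)\ne0$. Take $w=u+tg$ and $y=f(x,w)$. Then $L(w)=0$, and $e=t\|g\|^2+o(t)$ as $t\to0$. Since $l''(0)=\beta$,
$$D_L(w,u)=-l(e)+l'(e)\,t\|g\|^2=\tfrac12\beta t^2\|g\|^4+o(t^2),\qquad D_\psi(w,u)=\tfrac12t^2\|g\|^2 .$$
Thus $\Gamma\ge\eta\beta\|g\|^2$, and so $\Gamma\ge\max\{1,\eta\beta K^2\}$. By (11), part (a) and Theorem 2(ii), this number equals $V$.

For $\eta\le\eta_*$, SGD attains it by Theorem 2(iii). For $\eta>\eta_*$, apply Theorem 2(iii) with $\eta_*$ in place of $\eta$, and multiply the resulting inequality by $\gamma=\eta/\eta_*$. SGD with step size $\eta_*$ then satisfies
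$$N_T\le\gamma D_\psi(w,w_T)+\eta\sum_iD_{L_i}(w,w_{i-1})\le\gamma D_\psi(w,w_0)+\eta\sum_iL_i(w)\le\gamma Z_T .$$
This proves (b). ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 5

Sufficiency is Theorem 2(iii). Let $\eta>\eta_*$. By Theorem 2(iv), it suffices to show that SMD has gain greater than $1$ at some horizon.

Write $\theta_i=\nabla\psi(w_i)$ and $g(x,\theta)=\nabla_wf(x,\nabla\psi^*(\theta))$. Lemma 1 with $a=1$, together with $D_\psi(w_{i-1},w_i)=D_{\psi^*}(\theta_i,\theta_{i-1})$, gives
$$Z_T-N_T=\sum_{i=1}^TE(\theta_{i-1},x_i,e_i),$$
where
$$E(\theta,x,e)=\eta l(e)-D_{\psi^*}\big(\theta+\eta l'(e)g(x,\theta),\,\theta\big)\le\eta l(e).$$
Since (10) fails at $\mu=\eta$, we have $E(\bar\theta,\bar x,\bar e)<0$ for some $\bar\theta,\bar x,\bar e$. By continuity there are $r,\varepsilon>0$ such that $E(\theta,\bar x,\bar e)\le-\varepsilon$ on the ball $B=\{\theta:\|\theta-\bar\theta\|\le r\}$. It suffices to steer $\theta_i$ into $B$ while keeping $\sum\eta l(e_i)<\varepsilon$. One further step with $(\bar x,\bar e)$ then makes $Z_T-N_T$ negative.

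If $\theta_0\in B$, no steering is needed. Otherwise let $R=\|\theta_0-\bar\theta\|$, and consider the compact shell $r\le\|\theta-\bar\theta\|\le R$. By the spanning assumption, each $\theta$ in the shell has an input $x$ with $g(x,\theta)^T(\bar\theta-\theta)\ne0$. Continuity and a finite subcover give $c,C>0$ such that each $\theta$ in the shell has an input $x$ with
$$|g(x,\theta)^T(\bar\theta-\theta)|\ge c,\qquad\|g(x,\theta)\|\le C .$$

Fix $0<\rho<\min\{c/C^2,\ \varepsilon c/R^2\}$. As $e\to0$ from either side, $l'(e)\to0$ and $\log l(e)\to-\infty$. So $l'/l$ is unbounded above on every interval $(0,\delta)$ and unbounded below on every interval $(-\delta,0)$. We can therefore choose residuals $e_+$ and $e_-$ with
$$0<\pm\eta\,l'(e_\pm)\le\rho,\qquad l(e_\pm)\le\rho\,|l'(e_\pm)| .$$
While $\theta_{i-1}\notin B$, use the input described above, and the residual $e_\pm$ whose subscript is the sign of $g(x_i,\theta_{i-1})^T(\bar\theta-\theta_{i-1})$. With $h_i=\eta|l'(e_i)|\le\rho$,
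$$\|\theta_i-\bar\theta\|^2\le\|\theta_{i-1}-\bar\theta\|^2-2ch_i+C^2h_i^2\le\|\theta_{i-1}-\bar\theta\|^2-ch_i .$$
So the iterates stay in the shell until they enter $B$. They enter after finitely many steps, because $h_i$ takes at most two positive values. Finally, $\sum h_i\le R^2/c$, and hence
$$\sum\eta l(e_i)\le\rho\sum h_i\le\rho R^2/c<\varepsilon .$$
This completes the proof. ∎

### D.2 Proof of Proposition 6

If $\Gamma<\infty$, the update (5) with $a=1/\Gamma$ achieves $\Gamma$ on every window, by Theorem 2(i) applied from $w_s$.

Conversely, suppose an estimator achieves some $\gamma<\Gamma$. By step 3 of Appendix B, $\gamma\ge1$. Choose $L,w,u$ satisfying (15). By continuity, (15) remains true when $u$ is replaced by any point of a neighborhood $O$ of $u$.

Fix a basis of $\mathbb R^m$ contained in $\mathcal X$. At each step, let $x_i$ be a basis vector $x$ maximizing $|x^T(u-w_{i-1})|$, and let $y_i=x_i^Tu$. The guarantee on the windows starting at $0$, applied with parameter $u$, gives
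$$\eta\sum_{i\ge1}\varphi(e_i)\le\gamma D_\psi(u,w_0),\qquad\varphi(e)=D_l(0,e)=e\,l'(e)-l(e).$$
By convexity, $\varphi$ is nondecreasing in $|e|$ on each half-line. It is positive for $e\ne0$: otherwise $l$ would be affine between $0$ and $e$ with slope $l'(0)=0$, contradicting $l(e)>0$. Hence $e_i\to0$, and the choice of $x_i$ gives $w_i\to u$.

Stop at a time $s$ with $w_s\in O$, and take $L_{s+1}=L$. By (15), $N_{s,s+1}>\gamma Z_{s,s+1}$ at the parameter $w$. This is a contradiction. ∎

### D.3 Proof of Proposition 7

We use criterion (16). For a linear model,
$$\theta_i-\theta_{i-1}=\eta l'(e_i)x_i,\qquad H_i-H_{i-1}=\eta l'(e_i)x_i^Tw_{i-1}+\eta l(e_i).$$

**(b) implies (a).** The function $\Phi-\psi^*$ is minimized at $\theta_0$, so $\nabla\Phi(\theta_0)=w_0$. For the stated estimator, (13) gives $\Phi(\theta_i)-\Phi(\theta_{i-1})\le H_i-H_{i-1}$ for $1\le i\le T$. Summing gives
$$\psi^*(\theta_T)\le\Phi(\theta_T)\le\psi^*(\theta_0)+H_T .$$
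Since $\nabla\psi(w_T)=\theta_T$, criterion (16) holds.

**(a) implies (b).** Define functions with values in $(-\infty,\infty]$ by $\Phi_0=\psi^*$ and
$$\Phi_{k+1}(\theta)=\inf_{u\in\mathbb R^m}\ \sup_{x\in\mathcal X,\,e\in\mathbb R}\big[\Phi_k(\theta+\eta l'(e)x)-\eta l'(e)x^Tu-\eta l(e)\big].$$
Taking $e=0$ shows that $\Phi_{k+1}\ge\Phi_k$. Each $\Phi_k$ is convex by induction, because the bracket is jointly convex in $(\theta,u)$. So $\Phi=\sup_k\Phi_k$ is convex, and $\Phi\ge\psi^*$.

For the estimator $A_T$, we claim that $\Phi_{T-i}(\theta_i)\le\psi^*(\theta_0)+H_i$ on every history of length $i$. For $i=T$ this is (16). The case $i$ follows from the case $i+1$ by taking $u=w_i$ in the infimum, since every $(x,e)$ is a possible continuation. The case $i=0$, for all $T$, gives $\Phi(\theta_0)=\psi^*(\theta_0)$.

Now let $\theta$ be any point with $\Phi(\theta)<\infty$. For each $k\ge1$ there is $u_k$ such that, for all $x$ and $e$,
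$$\Phi_k(\theta+\eta l'(e)x)\le\Phi(\theta)+\tfrac1k+\eta l'(e)x^Tu_k+\eta l(e).$$
The left side is at least $\psi^*(\theta+\eta l'(e)x)$, and $l'(-1)<0<l'(1)$. Taking $e=\pm1$ and $x$ in a basis shows that $(u_k)$ is bounded. Let $u$ be a limit point. Replace $\Phi_k$ on the left by $\Phi_j$ for a fixed $j\le k$, pass to the limit along the subsequence, and then let $j\to\infty$. This gives
$$\Phi(\theta+\eta l'(e)x)\le\Phi(\theta)+\eta l'(e)x^Tu+\eta l(e)\qquad\text{for all }x,e. \tag{17}$$

By (17), the set where $\Phi$ is finite is closed under adding $\eta l'(e)x$. It contains $\theta_0$, the range of $l'$ contains a neighborhood of $0$, and $\mathcal X$ spans $\mathbb R^m$. So $\Phi$ is finite everywhere, and it has a subgradient at every point.

If $p\in\partial\Phi(\theta)$, then (17) and the convexity of $l$ give
$$l'(e)\,x^T(p-u)\le l(e)\le e\,l'(e).$$
Divide by $l'(e)$ and let $e\to0$ from each side. We get $x^T(p-u)=0$ for all $x\in\mathcal X$, so $p=u$. A finite convex function with a unique subgradient at a point is differentiable there. Thus $\nabla\Phi(\theta)=u$, and (17) is (13). ∎
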